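# Proper time delays in multichannel disordered wires beyond weak disorder – The Laguerre hard edge in the Anderson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse proper time delays of a semi-infinite disordered wire with $N$ channels are usually described by the Laguerre ensemble. This description assumes weak disorder and isotropic mixing of the channels. We prove that its long-time part holds in the Anderson model without either assumption. The site energies are independent, with a compactly supported density of bounded variation and arbitrary width. The energy is such that all $N$ channels are open for some admissible constant potential. In each Dyson class $\beta\in\{1,2,4\}$, the $k$ longest delays exceed $t$ with probability asymptotic to a positive multiple of $t^{-k-\beta k(k-1)/2}$. On this event their rescaled inverses have a limiting density proportional to $\prod_{i<j}|y_i-y_j|^\beta$. The distribution of the Wigner time delay has the tail $\pi\rho\xi/(N\tau^2)$, where $\rho$ is the exact density of states per unit length and $\xi$ the exact localisation length.

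## 1. Introduction

A wave sent on a semi-infinite disordered wire with $N$ channels is totally reflected, with a unitary scattering matrix $\mathcal S$. The eigenvalues $\tau_1\ge\dots\ge\tau_N$ of the Wigner–Smith matrix $\mathcal Q=-i\mathcal S^*\partial_E\mathcal S$ are the proper time delays, and $\tau_{\rm W}=N^{-1}\operatorname{tr}\mathcal Q$ is the Wigner time delay. For weak disorder which mixes the channels isotropically, Beenakker and Brouwer [1] found that the rates $\lambda_i=1/\tau_i$ form, in suitable units, a Laguerre ensemble:
$$
P(\lambda_1,\dots,\lambda_N)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i e^{-\beta\lambda_i/2}. \tag{1}
$$
Grabsch and Texier [2] combined (1) with a conjectured prefactor for the Coulomb gas in order to describe $\tau_{\rm W}$ at large $N$. They found a tail $\tau^{-2}$, as for one channel [3], and attributed it to the least localised channel. This raises the question of which features of (1) are properties of the wire, and which come from the approximations.

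The available multichannel results rely on solvable models. The law (1) and its finite-length version have been studied by Fokker–Planck methods [4] and through matrix Dufresne identities [5, 6]. Recently Fyodorov [7] obtained an explicit stationary law at all energies for isotropic Gaussian matrix white noise. For a single channel, the exponent of the tail follows from a resonance argument [8]. Kunz and Shapiro [9] expressed the density of narrow resonances of a weakly coupled chain through $\rho\xi$ at any disorder. Together with a relation of Gurevich and Shapiro [10], this anticipates the case $N=1$ of Theorem 2 below. Finally, the renewal theory of Kesten and Goldie [11, 12] has been applied to the largest eigenvalue of matrix perpetuities with independent, orthogonally invariant coefficients [13]. We know of no earlier result on the joint law of the long delays for the Anderson model at fixed disorder.

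We consider
$$
(H\psi)_n=\psi_{n+1}+\psi_{n-1}+(K+V_n)\psi_n,\qquad V_n=\operatorname{diag}(v_{n,1},\dots,v_{n,N}),\qquad n\ge1, \tag{2}
$$
under three assumptions, which hold throughout.

- **(H1)** $K$ is a Hermitian $N\times N$ matrix over $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$, and $\beta=\dim_{\mathbb R}\mathbb F$. Its non-zero off-diagonal entries form a connected graph. No diagonal unitary change of gauge brings all its entries into a proper subalgebra of $\mathbb F$.
- **(H2)** The $v_{n,a}$ are independent, with a common density $w$ of compact support and bounded variation.
- **(H3)** There is a point $v_0$ near which $w>0$ and such that $\|E-v_0-K\|<2$.

For instance, the square lattice strip of any width, with site energies uniform on $[-\Delta,\Delta]$, satisfies them for every $\Delta>0$ and $|E|\le\Delta$. In the lead $n\le0$ we replace $K+V_n$ by any constant Hermitian matrix $K_0$ over $\mathbb F$ with $\|E-K_0\|<2$. For $\beta=4$ all spectral quantities are counted once per Kramers pair. The matrix $\mathcal Q$ differs by a bounded term from the dwell time matrix $\mathcal Q_{\rm d}$; both are defined in §2.1.

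The article has two main results. The first says that, without the weak disorder and isotropy assumptions, the exponential in (1) is replaced by another continuous function which does not vanish at the hard edge.

**Theorem 1.** *Assume (H1)–(H3). The eigenvalues of $\mathcal Q_{\rm d}^{-1}$ have the joint density*
$$
\boxed{P(\lambda_1,\dots,\lambda_N)=F(\lambda_1,\dots,\lambda_N)\prod_{i<j}|\lambda_i-\lambda_j|^\beta} \tag{3}
$$
*where $F$ is continuous with compact support on $[0,\infty)^N$ and $F(0)>0$. For $1\le k\le N$, put $d_k=k+\beta k(k-1)/2$. There is a constant $A_k\in(0,\infty)$, independent of the lead, such that for all $s_1,\dots,s_k>0$*
$$
\lim_{t\to\infty}t^{d_k}\,\mathbb P(\tau_1>s_1t,\dots,\tau_k>s_kt)=A_k\int_{\substack{0<y_1<\dots<y_k\\ y_i<1/s_i}}\ \prod_{i<j}(y_j-y_i)^\beta\,dy. \tag{4}
$$

The long delays therefore show exact Wigner–Dyson repulsion, however short the localisation length is. The second result identifies the leading amplitude. Let $\mathcal N$ be the integrated density of states per unit length, and $\xi=1/\gamma_N$ the inverse of the smallest positive Lyapunov exponent.

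**Theorem 2.** *Assume (H1)–(H3). Then $\rho=\mathcal N'(E)$ exists, $A_1=\pi\rho\xi$, and $\tau_{\rm W}$ has a density $\mathscr P$ with*
$$
\boxed{\lim_{\tau\to\infty}\tau^2\,\mathscr P(\tau)=\frac{\pi\rho\,\xi}{N}} \tag{5}
$$

The proof places the inverse dwell time matrix on a cone on which the transfer matrices act linearly. The Vandermonde factor in (3) comes from the invariant measure of this action. That a non-compact symmetry can fix exponents exactly is a familiar idea for $\sigma$-models [14]. The difficulty here is to control the density near the boundary of the cone, where the $k$ long delays may lie on widely different scales. Section 2 derives a maximum principle transverse to each boundary stratum. Section 3 applies it by induction on the rank. Section 4 deduces the two theorems.

## 2. Transfer matrix approach and dwell time distribution

Constants $c,C$ may depend on the model and on $E$, and may change from line to line.

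### 2.1. Transfer matrices and Wigner–Smith matrix

We label a solution of $H\psi=E\psi$ by $z=(\psi_1,\psi_0)$ and set
$$
T(Z)=\begin{pmatrix}Z&-1\\1&0\end{pmatrix},\qquad J=T(0),\qquad \Pi=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Z_n=E-K-V_n .
$$
Then $(\psi_{n+1},\psi_n)=T_nz$ and $\sum_{l=1}^n|\psi_l|^2=z^*D_nz$, where
$$
T_n=T(Z_n)\cdots T(Z_1),\qquad D_n=\sum_{l=0}^{n-1}T_l^*\Pi T_l,\qquad T_n^{-1}\partial_ET_n=-JD_n. \tag{6}
$$
Since the potential is bounded, we can fix $R$ such that $D_2\ge2/R$.

Let $G$ be the group of matrices over $\mathbb F$ with $g^*Jg=J$, and with $\det g=1$ if $\beta=2$. It is $\mathrm{Sp}(2N,\mathbb R)$, $\mathrm{SU}(N,N)$ or $\mathrm{SO}^*(4N)$. It is connected, and its Lie algebra $\mathfrak g$ is simple, since (H1) forces $N\ge3$ when $\beta\ne1$. We write $G_{\rm c}$ for its unitary elements.

A subspace $W\subset\mathbb F^{2N}$ is *isotropic* if it is contained in $W^\perp=\{z:z^*JW=0\}$, and *Lagrangian* if moreover $\dim W=N$. The group $G_{\rm c}$ is transitive on orthonormal isotropic frames of a given size, up to an irrelevant global phase when $\beta=2$. The following lemma is proved in the Appendix.

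**Lemma 1.** *There are $m\ge2$ and $\alpha\in(0,1)$ such that, for $n\ge m$, the pair $(T_n,D_n)$ has a compactly supported $\alpha$-Hölder density on $G\times J\mathfrak g$. The density of $T_m$ is positive on $G_{\rm c}$. That of $T_{im}$ is positive on any given compact subset of $G$ when $i$ is large.*

For a Zariski dense law with finite first moment on a real semisimple group, the Lyapunov vector lies in the open Weyl chamber ([15], [16, Ch. 10]). Hence the exponents are $\pm\gamma_j$, with $\gamma_1>\dots>\gamma_N>0$. By Oseledets' theorem [17], the solutions which decay at rate at least $\gamma_j$ form an isotropic subspace $\mathcal E_j$ of dimension $j$. The space $\mathcal E_j^\perp$ consists of those which grow at rate at most $\gamma_{j+1}$, where $\gamma_{N+1}=-\gamma_N$.

In the lead we write $E-K_0=2\cos q$ with $0<q<\pi$, and
$$
\psi_n=(2\sin q)^{-1/2}\big(e^{-iqn}+e^{iqn}\mathcal S\big)a,\qquad n\le1 .
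$$
Here amplitudes are complex, and quaternions are read as $2\times2$ matrices. This formula has the form $z=U(a,\mathcal Sa)$ with $U^*JU=\operatorname{diag}(-i,i)$. The condition $z\in L$ thus defines a unitary matrix $\mathcal S(L)$ for every Lagrangian $L$.

For a wire closed by $\psi_{n+1}=0$, the relevant Lagrangian is $L_n=T_n^{-1}L_0$, where $L_0=\{(0,\psi)\}$. Both $T_nz$ and its energy derivative lie in $L_0$, so (6) gives $z^*D_nz=-z^*J\partial_Ez$. Therefore
$$
\mathcal Q=\mathcal Q_{\rm d}+B(L),\qquad a^*\mathcal Q_{\rm d}\,a=\sum_{l\ge1}|\psi_l|^2, \tag{7}
$$
where $B(L)$ is the form $U^*J\partial_EU$ evaluated on $(a,\mathcal Sa)$. It is bounded and continuous in $L$. For the semi-infinite wire we define $\mathcal Q$ by (7) with $L=\mathcal E_N$. We show in §3.2 that this is the limit in law as $n\to\infty$. On a Lagrangian, a direct computation also gives
$$
|a|^2=\tfrac12|g_0^{-1}z|^2,\qquad g_0=\begin{pmatrix}\sin q&\cos q\\0&1\end{pmatrix}(\sin q)^{-1/2}\in G. \tag{8}
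$$

### 2.2. The cone of inverse dwell times

Let $W$ be isotropic of dimension $j$, with a positive definite form $Y$. We encode $(W,Y)$ by the $2N\times2N$ matrix $\Lambda=\Phi\Phi^*$, where the columns of $\Phi$ are a $Y$-orthonormal basis of $W$. Thus $\Lambda$ has range $W$ and equals $Y^{-1}$ there.

These matrices form a set $\mathcal O_j$, on which $G$ acts transitively by $g\cdot\Lambda=g\Lambda g^*$. The closure of $\mathcal O_N$ is the cone $\overline{\mathcal O}=\mathcal O_0\cup\dots\cup\mathcal O_N$, with $\mathcal O_0=\{0\}$. We write $\mathcal O_{\ge j}$ for its elements of rank at least $j$, and $\lambda_1(\Lambda)\ge\lambda_2(\Lambda)\ge\cdots$ for eigenvalues.

From now on $k=N-j$. Let $dW$ be the $G_{\rm c}$-invariant probability on isotropic $j$-planes. The tangent space at $W$ has the subspace $\operatorname{Hom}(W,W^\perp/W)$, with quotient the Hermitian forms on $W$. The Jacobian of $g\in G$ at $W$ is therefore
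$$
\mathcal J(g,W)=\operatorname{vol}(g|_W)^{-2\beta k-2-\beta(j-1)}, \tag{9}
$$
where $\operatorname{vol}$ is the product of the singular values. On positive matrices with range $W$ we put
$$
\mu_W(d\Lambda)=(\det\Lambda|_W)^{\beta k}\,d\Lambda=(\det Y)^{-\kappa}\,dY,\qquad \kappa=2+\beta(N-1), \tag{10}
$$
where $d\Lambda$ and $dY$ are Lebesgue measures. By (9), the measure $\mu_j=\mu_W(d\Lambda)\,dW$ on $\mathcal O_j$ is $G$-invariant. In polar coordinates it is proportional to
$$
\prod_{a<b\le j}|\lambda_a-\lambda_b|^\beta\prod_{a\le j}\lambda_a^{\beta k}\,d\lambda\,do,\qquad o\in G_{\rm c}. \tag{11}
$$
For $j=0$ these measures are unit masses. It is essential below that $\kappa$ *does not depend on $j$*.

We denote by $\nu_j$ the law of the element of $\mathcal O_j$ defined by $\mathcal E_j$ and the form $\sum_{l\ge1}|\psi_l|^2$. We denote by $\Lambda_n\in\mathcal O_N$ the element defined by $(L_n,D_n|_{L_n})$.

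### 2.3. Transfer operator

Placing $l\ge2$ slices in front of a wire maps $(W',Y')$ to $W=T_l^{-1}W'$, with the form $Y=D_l+T_l^*Y'T_l$. We write this map as $\Lambda=\Theta_l\Lambda'$. Put $\Lambda=\Phi\Phi^*$ and $\Gamma=\Phi^*D_l\Phi$. The image of $\Theta_l$ is $\{\Gamma<1\}$, and
$$
\Lambda'=T_l\Phi(1-\Gamma)^{-1}\Phi^*T_l^*,\qquad 
\det(1-\Gamma)^{-\kappa}\,\mu_W(d\Lambda)=\mathcal J(T_l,W)\,\mu_{T_lW}(d\Lambda'). \tag{12}
$$
The second identity follows from (10), the translation invariance of $dY$ and the invariance of $\mu_j$. Densities with respect to $\mu_j$ thus evolve, for every $j$, by the same operator:
$$
\boxed{\mathcal L_l\varphi(\Lambda)=\mathbb E\Big[\mathbf 1_{\Gamma<1}\det(1-\Gamma)^{-\kappa}\,\varphi(\Theta_l^{-1}\Lambda)\Big]} \tag{13}
$$
We abbreviate $\mathcal L=\mathcal L_m$.

The integrand vanishes for $\|\Lambda\|\ge R/2$. Suppose that $\varphi$ vanishes for $\|\Lambda\|\ge R$. Then the integrand also vanishes unless $\Gamma\le1-c_l$, for some $c_l>0$. Indeed $(1-\Gamma)^{-1}=1+\tilde\Phi^*D_l\tilde\Phi$ with $\tilde\Phi=\Phi(1-\Gamma)^{-1/2}$, and $\|T_l\tilde\Phi\|^2=\|\Lambda'\|<R$. In particular the weight in (13) is then bounded.

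We call a function $\varphi$ on some $\mathcal O_{\ge r}$ *$M$-regular* if $0\le\varphi\le M$, if it vanishes for $\|\Lambda\|\ge R$, and if
$$
|\varphi(h\cdot\Lambda)-\varphi(\Lambda)|\le M\|h-1\|^\alpha\qquad(h\in G).
$$
This is regularity along the orbits only. It does not compare different ranks.

**Lemma 2.** *Let $\varphi$ be measurable and vanish for $\|\Lambda\|\ge R$.*

*(a) If $0\le\varphi\le M$, then $\mathcal L\varphi$ is $CM$-regular.*

*(b) If $\varphi$ is $M$-regular, then $|\varphi(\Phi B\Phi^*)-\varphi(\Phi\Phi^*)|\le CM\|B-1\|^\alpha$ for every $B>0$ and every $2N\times N$ matrix $\Phi$ with $\Phi\Phi^*$ in the domain of $\varphi$.*

*Proof.* (a) Replacing $\Lambda$ by $h\cdot\Lambda$ in (13) amounts to replacing $(T_m,D_m)$ by $(T_mh,h^*D_mh)$. For $h$ near $1$, Lemma 1 shows that this changes the law by $O(\|h-1\|^\alpha)$ in total variation. The integrand is at most $CM$.

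(b) We may take $B$ close to $1$. After a singular value decomposition and a rotation in $G_{\rm c}$, we may also assume $\Phi=\binom s0$, with $s=\operatorname{diag}(s_1\ge\dots\ge s_N\ge0)$. Write $B=bb^*$, with $b$ lower triangular and with positive diagonal, so that $b=1+O(\|B-1\|)$. Put $a_{il}=s_ib_{il}/s_l$ if $s_l>0$, and $a_{il}=\delta_{il}$ otherwise.

Then $as=sb$. Moreover $a=1+O(\|B-1\|)$ uniformly in $s$, because $s_i\le s_l$ for $i\ge l$. The element $h=\operatorname{diag}(a,(a^*)^{-1})\in G$ maps $\Phi\Phi^*$ to $\Phi B\Phi^*$. Qed.

### 2.4. Conditioning on the decaying solutions

The subspace $\mathcal E_j$ is the image under $T_m^{-1}$ of an independent copy of itself. By Lemma 1 it has a continuous positive density $p_j(W)$. The same holds for the flag $\mathcal E_j\subset\mathcal E_{j+1}$.

The law $\mathbb P_W$ of the potential given $\mathcal E_j=W$ has, on the first $n$ slices, the density
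$$
\mathcal J(T_n,W)\,p_j(T_nW)/p_j(W) \tag{14}
$$
with respect to $\mathbb P$. By continuity this defines $\mathbb P_W$ for every $W$. Given the first $n$ slices, the remaining ones have law $\mathbb P_{T_nW}$.

We identify $W^\perp/W$ with the Euclidean orthogonal complement of $W$ in $W^\perp$. We write $\bar T_n$ for the map induced by $T_n$ on this quotient, and $s_2$ for the second singular value.

**Lemma 3.** *Let $e$ be a unit isotropic vector of $W^\perp/W$. Then, $\mathbb P_W$-almost surely,*
$$
\tfrac1n\ln\|T_n|_W\|\to-\gamma_j,\qquad \tfrac1n\ln|\bar T_ne|\to\gamma_{j+1},\qquad \tfrac1n\ln s_2(\bar T_n)\to\gamma_{j+2}.
$$
*The first limit concerns $j\ge1$ and the other two $j<N$. The probability of a given deviation at some $n\ge n_0$ tends to zero as $n_0\to\infty$, uniformly in $(W,e)$.*

*Proof.* Suppose first that $W$ is drawn with density $p_j$, and the line of $e$ uniformly. The potential then has law $\mathbb P$, and $W=\mathcal E_j$. The isotropic lines of $W^\perp/W$ form a connected analytic manifold which is not contained in a hyperplane. So $e\notin\mathcal E_{j+1}^\perp$ almost surely. The limits now follow from Oseledets' theorem, since the exponents on $\mathcal E_j^\perp/\mathcal E_j$ are $\pm\gamma_{j+1},\dots,\pm\gamma_N$.

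Now start from an arbitrary $(W,e)$. By Lemma 1 and (14), the law reached after $m$ slices is at most $C$ times the initial law just considered. These slices change each logarithm by a bounded amount. Qed.

The quantity $n^{-1}\ln|\bar T_ne|$ is bounded. Replacing $m$ by a multiple, we may therefore assume
$$
\mathbb E_W\ln|\bar T_me|\ge1\qquad\text{for all } j<N,\ W,\ e. \tag{15}
$$

Lemma 3 also shows that the far end of the wire is forgotten. Put $\hat\mu_W=\mu_W/p_j(W)$, and let $\Lambda_W$ be defined by $(W,\lim_lD_l|_W)$. For every $W$ and every bounded continuous function $\chi$,
$$
\lim_{l\to\infty}\mathbb E_W\int_{\|\Lambda'\|\le R}\big|\chi(\Theta_l\Lambda')-\chi(\Lambda_W)\big|\,\hat\mu_{T_lW}(d\Lambda')=0. \tag{16}
$$
Indeed, where $\lambda_j(\Lambda')\ge\delta$, the term $T_l^*Y'T_l$ has norm at most $\|T_l|_W\|^2/\delta$ on $W$. The rest of the domain has a measure which tends to zero with $\delta$.

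### 2.5. Integration over the short delays

Consider pairs $x=(W,X)$, where $X\in\overline{\mathcal O}$ has its range in $W^\perp/W$. If $\Lambda$ has range $W$, then $\Lambda+X\in\overline{\mathcal O}$, and its non-zero eigenvalues are those of $\Lambda$ and of $X$. Conversely, every element of $\mathcal O_{\ge j}$ is such a sum, with $\Lambda$ carrying the $j$ largest eigenvalues. Thus $X$ describes the $k$ long delays. We integrate out the others by setting
$$
u_\varphi(W,X)=\int\varphi(\Lambda+X)\,\hat\mu_W(d\Lambda). \tag{17}
$$
For $j=0$ we simply have $u_\varphi=\varphi$. The next lemma states that this integration linearises (13).

**Lemma 4.** *Let $\varphi$ be $M$-regular on $\mathcal O_{\ge r}$, let $j+\operatorname{rank}X\ge r$, and let $|\chi|\le1$. Then*
$$
\int\chi(\Lambda)\,\mathcal L_l\varphi(\Lambda+X)\,\hat\mu_W(d\Lambda)=\mathbb E_W\!\int\chi(\Theta_l\Lambda')\,\varphi(\Lambda'+\bar T_lX\bar T_l^*)\,\hat\mu_{T_lW}(d\Lambda')+O_l\big(M\|X\|^{\alpha/2}\big). \tag{18}
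$$

*Proof.* Fix the potential. Write $\Lambda=\Phi\Phi^*$ and $X=\Psi\Psi^*$, with $j$ and $k$ columns. Put $\varepsilon=\|X\|$ and $\lambda=\lambda_j(\Lambda)$, with $\lambda=1$ if $j=0$. Let $I_1$ be the integrand of (13) at $\Lambda+X$, and let
$$
I_2=\mathbf 1_{\Gamma<1}\det(1-\Gamma)^{-\kappa}\,\varphi\big(\Theta_l^{-1}\Lambda+\bar T_lX\bar T_l^*\big),\qquad\Gamma=\Phi^*D_l\Phi .
$$
Both are at most $CM$, and both vanish unless $\Gamma\le1-c_l$, which implies $\|\Lambda\|\le R$. We claim that
$$
|I_1-I_2|\le CM(\varepsilon/\lambda)^{\alpha/2}. \tag{19}
$$

We may assume that $\Gamma\le1-c_l$ and that $\varepsilon/\lambda$ is small. Then
$$
(\Phi,\Psi)^*D_l(\Phi,\Psi)=\operatorname{diag}(\Gamma,0)+O(\sqrt\varepsilon).
$$
So both indicators equal one, and the two determinant weights differ by $O(\sqrt\varepsilon)$. With $\Phi'=T_l\Phi(1-\Gamma)^{-1/2}$ we also have
$$
\Theta_l^{-1}(\Lambda+X)=(\Phi',T_l\Psi)\,\big(1+O(\sqrt\varepsilon)\big)\,(\Phi',T_l\Psi)^* .
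$$
The smallest singular value of $\Phi'$ is at least $c\sqrt\lambda$. Hence $T_l\Psi=\bar T_l\Psi+\Phi'B$ with $\|B\|\le C\sqrt{\varepsilon/\lambda}$, and
$$
\Theta_l^{-1}(\Lambda+X)=(\Phi',\bar T_l\Psi)\,\big(1+O(\sqrt{\varepsilon/\lambda})\big)\,(\Phi',\bar T_l\Psi)^* .
$$
Without the error term, this is the argument of $\varphi$ in $I_2$. Lemma 2(b) gives (19).

The function $\lambda^{-\alpha/2}$ is $\mu_W$-integrable on $\{\|\Lambda\|\le R\}$. So we may replace $I_1$ by $I_2$, and (12) and (14) give (18). Qed.

### 2.6. Maximum principle

Let $j<N$. Under $\mathbb P_W$, the sequence $x_i=(W_i,X_i)=(T_{im}W,\bar T_{im}X\bar T_{im}^*)$ is a Markov chain. It preserves the rank of $X$ and commutes with dilations of $X$. One step changes $\|X\|$ by a factor between $1/b$ and $b$, for some constant $b>1$. Lemma 4 with $\chi=1$ reads
$$
u_{\mathcal L\varphi}(x)=\mathbb E_W\,u_\varphi(x_1)+O\big(M\|X\|^{\alpha/2}\big). \tag{20}
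$$

Let $X\ne0$ and $\sigma=\min\{i\ge0:\|X_i\|\ge\delta\}$. If $e$ is a top eigenvector of $X$, then $\|X_i\|\ge\|X\|\,|\bar T_{im}e|^2$. Thus $\sigma<\infty$ almost surely, by Lemma 3. Jensen's inequality and (15) give $\mathbb E_W\|X_1\|^{\alpha/2}\ge e^\alpha\|X\|^{\alpha/2}$. By optional stopping,
$$
\mathbb E_W\sum_{i<\sigma}\|X_i\|^{\alpha/2}\le\frac{(b\delta)^{\alpha/2}}{e^\alpha-1}. \tag{21}
$$
The errors in (20) can therefore be summed up to time $\sigma$, however small $X$ is. If $\varphi$ is $M$-regular and $\varphi\le\mathcal L\varphi$ on $\{\lambda_N<\delta\}$, we obtain
$$
\boxed{u_\varphi(x)\le\mathbb E_W\,u_\varphi(x_\sigma)+CM\delta^{\alpha/2}} \tag{22}
$$
If $\varphi=\mathcal L\varphi$, the corresponding lower bound holds as well.

## 3. The density at the hard edge

This section proves that a single continuous function describes all the laws $\nu_j$.

**Theorem 3.** *Assume (H1)–(H3). There is a continuous, compactly supported function $f\ge0$ on $\overline{\mathcal O}$ such that*
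$$
f\,\mu_j=c_j\,\nu_j\qquad(0\le j\le N),
$$
*with $c_N=1$ and all $c_j>0$. In particular $f(0)=c_0>0$. The densities $f_n$ of $\Lambda_n$ with respect to $\mu_N$, for $n\ge m$, are uniformly bounded and converge to $f$ locally uniformly on $\mathcal O_N$.*

### 3.1. Uniform bound

The map $(T,D)\mapsto(T^{-1}L_0,D|_{T^{-1}L_0})$ is a submersion. By Lemma 1, the densities $f_m,\dots,f_{2m-1}$ are Hölder continuous with compact support in $\mathcal O_N$. They vanish on $\{\lambda_N<\delta_0\}$ for some $\delta_0>0$. Since $f_{n+l}=\mathcal L_lf_n$, each $f_n$ is bounded.

Suppose that $M_n=\max_{m\le i\le n}\|f_i\|_\infty\to\infty$, and put
$$
\varphi_n=M_n^{-1}\max_{m\le i\le n}f_i .
$$
Then $\sup\varphi_n=1$. By Lemma 2(a), $\varphi_n$ is $C$-regular with $C$ independent of $n$. Also $\varphi_n\le\mathcal L\varphi_n$ on $\{\lambda_N<\delta_0\}$. With the convention $\lambda_0=\infty$, we prove the following by downward induction on $j$:
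$$
\varphi_n\to0\ \text{ uniformly on }\{\Lambda\in\mathcal O_N:\lambda_j\ge\delta\},\ \text{ for every }\delta>0. \tag{23}
$$

For $j=N$, the functions $f_i/M_n$ are non-negative, equicontinuous on compact subsets of $\mathcal O_N$, and have integral $1/M_n$. This gives (23).

Assume (23) for $j+1$, and take $X$ of rank $k$. If $\|X\|\ge\delta$, then $\lambda_{j+1}(\Lambda+X)\ge\min(\delta,\lambda_j(\Lambda))$. The region where $\lambda_j(\Lambda)$ is small contributes little to (17). Hence $u_{\varphi_n}\to0$ uniformly on $\{\|X\|\ge\delta\}$. For $\delta\le\delta_0$, (22) then gives
$$
\limsup_n\ \sup_x u_{\varphi_n}(x)\le C\delta^{\alpha/2}.
$$
Since $\delta$ is arbitrary, $u_{\varphi_n}\to0$ uniformly.

For $j=0$ this is (23). For $j\ge1$, Lemma 2(b) shows that the functions $\Lambda\mapsto\varphi_n(\Lambda+X)$ are equicontinuous on $\{\lambda_j\ge\delta/2\}$, uniformly in $n$, $W$ and $X$. They are non-negative and their integrals tend to zero uniformly, so (23) follows again.

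The case $j=0$ contradicts $\sup\varphi_n=1$. Thus the $f_n$ are uniformly bounded, and hence uniformly regular.

### 3.2. Limit $n\to\infty$

The subspace $L_n$ has the law of the $n$-th step of the Markov chain $L\mapsto T(Z)^{-1}L$. Its $m$-step transition density is continuous and positive. By Doeblin's theorem, the density of $L_n$ converges uniformly to $p_N$. In other words $\int f_n\,d\hat\mu_W\to1$ uniformly in the Lagrangian $W$.

Apply (18) with $j=N$, $X=0$ and $\varphi=f_n$. Let $n\to\infty$, and then $l\to\infty$ using (16). For bounded continuous $\chi$ we get
$$
\int\chi\,f_n\,d\hat\mu_W\longrightarrow\mathbb E_W\chi(\Lambda_W).
$$
By equicontinuity, $f_n$ converges locally uniformly on $\mathcal O_N$ to a regular function $f$. It satisfies $f\mu_N=\nu_N$ and $f=\mathcal L_lf$. In particular the law of $\Lambda_n$ converges to $\nu_N$ in total variation.

### 3.3. Continuity

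Let $j<N$, and assume that $f$ has been extended continuously to $\mathcal O_{\ge j+1}$. The extension is regular. It still satisfies $f=\mathcal L_lf$, because $\Theta_l$ preserves the rank and the integrand of (13) is bounded and continuous. The function $u=u_f$ is bounded and continuous on $\{X\ne0\}$, and (22) holds for it in both directions. We extend $f$ to $\mathcal O_j$ in three steps, writing $\Sigma_\delta=\{\delta\le\|X\|\le b\delta\}$.

*3.3.1. Rank one.—* Let $\omega(\delta)$ be the oscillation of $u$ over the points with $X$ of rank one and $\|X\|\le\delta$. Two rank-one points of $\Sigma_\delta$ differ by an element of a compact subset of $G$, which does not depend on $\delta$. By Lemma 1 and (14), there are $i_0$ and $\theta>0$ such that the laws of $x_{i_0}$ started from two such points have a common part of mass $\theta$.

We use (22) to reach $\Sigma_\delta$, and then (20) for $i_0$ steps. This gives
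$$
\omega(\delta)\le(1-\theta)\,\omega(b^{i_0+1}\delta)+C\delta^{\alpha/2}.
$$
Hence $\omega(0+)=0$. So $u$ tends to a constant $c_j\ge0$ as $X\to0$ along rank-one matrices, uniformly in $W$.

*3.3.2. Arbitrary rank.—* Fix $\delta$ and let $X\to0$ with $X\ne0$. Then $\sigma\to\infty$ deterministically. For a top eigenvector $e$ of $X$,
$$
\frac{\lambda_2(X_\sigma)}{\lambda_1(X_\sigma)}\le\frac{s_2(\bar T_{\sigma m})^2}{|\bar T_{\sigma m}e|^2}.
$$
By Lemma 3 and $\gamma_{j+2}<\gamma_{j+1}$, this ratio tends to zero in probability, uniformly. The function $u$ is uniformly continuous on the compact set $\Sigma_\delta$. So $u(x_\sigma)$ is close to a value of $u$ at a rank-one point, and (22) gives
$$
\limsup_{X\to0}|u(x)-c_j|\le\omega(b\delta)+C\delta^{\alpha/2}.
$$
Letting $\delta\to0$, we find that $u\to c_j$ as $X\to0$, for all non-zero ranks and uniformly in $W$. If $j=0$, this is the required extension.

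*3.3.3. Removing the integration.—* Let $j\ge1$ and fix $W$. Apply (18) with $\varphi=f=\mathcal L_lf$. Let $X\to0$, and then $l\to\infty$ using (16). For bounded continuous $\chi$ we obtain
$$
\int\chi(\Lambda)f(\Lambda+X)\,\hat\mu_W(d\Lambda)\longrightarrow c_j\,\mathbb E_W\chi(\Lambda_W). \tag{24}
$$
By Lemma 2(b), the functions $f(\cdot+X)$ are locally equicontinuous. They therefore converge locally uniformly, and we define $f$ on $\mathcal O_j$ as their limit. Integrating (24) against $p_j(W)\,dW$ gives $f\mu_j=c_j\nu_j$.

Let $\Lambda_0\in\mathcal O_j$ have range $W$. A nearby point of $\mathcal O_{\ge j+1}$ has the form $h\cdot(\Lambda+X)$, with $h\in G_{\rm c}$ near $1$, $\Lambda$ of range $W$ near $\Lambda_0$, and $X$ small. By regularity, $f$ tends to $f(\Lambda_0)$ along $\mathcal O_{\ge j+1}$. This set is dense in $\mathcal O_{\ge j}$, so the extension is continuous on $\mathcal O_{\ge j}$. The induction is complete.

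### 3.4. Positivity

Suppose that $c_{j+1}>0$ but $c_j=0$. Then $f$ vanishes on the closure of $\mathcal O_j$. Put $r=1+\beta(k-1)$. Uniform continuity of $f$ and (11) give
$$
\nu_{j+1}(\lambda_{j+1}\le\varepsilon)=o(\varepsilon^{r}). \tag{25}
$$

We contradict this by a change of measure of Cramér's type. Describe a flag $W\subset W^+$, with $\dim W^+=j+1$, by $W$ and a unit vector $e\in W^+/W$. Formula (9), applied also inside $W^\perp/W$, shows that the Jacobian of $T_n$ on flags is $\mathcal J(T_n,W)\,|\bar T_ne|^{-2r}$.

For $t>1$, let $n_t(W,e)$ be the first $n$ with $|\bar T_ne|^2\ge t$. The flag $\mathcal E_j\subset\mathcal E_{j+1}$ has a density bounded below. Summing over the values of $n_t$ and using (14), we see that $n_t$ is finite at this flag with probability at least
$$
c\int dW\,de\ \mathbb E_W\Big[\mathbf 1_{n_t<\infty}\,|\bar T_{n_t}e|^{-2r}\Big]\ge c'\,t^{-r}.
$$
The last inequality holds because $n_t<\infty$ almost surely under $\mathbb P_W$, by Lemma 3, and $|\bar T_{n_t}e|^2\le Ct$.

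On this event, some unit vector $z\in\mathcal E_{j+1}$ satisfies $|T_nz|^2\ge t$ for some $n$. Then $\sum_l|\psi_l|^2\ge t/R$, so that $\lambda_{j+1}\le R/t$. This contradicts (25). Since $c_N=1$, all the $c_j$ are positive, and Theorem 3 is proved. Qed.

## 4. Proper time delays and Wigner time delay

### 4.1. Joint distribution of the long delays

By (8), the eigenvalues of $\mathcal Q_{\rm d}^{-1}$ are the non-zero eigenvalues of $\frac12g_0^{-1}\cdot\Lambda$, where $\Lambda$ has law $f\mu_N$. Since $\mu_N$ is $G$-invariant, (11) gives (3) with
$$
F(\lambda)=C\int_{G_{\rm c}}f\big(2\,g_0o\cdot\operatorname{diag}(\lambda,0)\big)\,do .
$$
This function is continuous and compactly supported, and $F(0)=Cc_0>0$.

Order the rates as $y_1<\dots<y_N$, and rescale the first $k$ by $1/t$. Their differentials and mutual differences produce the factor $t^{-d_k}$. Dominated convergence gives (4) for $\mathcal Q_{\rm d}$, with
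$$
A_k=N!\int_{0<y_{k+1}<\dots<y_N}F(0,\dots,0,y_{k+1},\dots,y_N)\prod_{k<a<b}(y_b-y_a)^\beta\prod_{a>k}y_a^{\beta k}\,dy .
$$
By (11), this is a constant depending only on $N,k,\beta$, multiplied by
$$
\int f(g_0\cdot\Lambda)\,\mu_{N-k}(d\Lambda)=c_{N-k}.
$$
So $A_k$ is positive and independent of the lead. By (7), passing from $\mathcal Q_{\rm d}$ to $\mathcal Q$ shifts each eigenvalue by a bounded amount. This does not affect (4), whose right-hand side is continuous in $s$. Theorem 1 is proved. Qed.

The same coordinates give the tail of $\operatorname{tr}\mathcal Q=\sum_i1/y_i+\operatorname{tr}B(L)$. The last term is bounded and depends only on $o$. At fixed $o,y_2,\dots,y_N$, we change variables from $y_1$ to $s=\operatorname{tr}\mathcal Q$. The Jacobian is $y_1^2$. As $s\to\infty$, the product $sy_1$ is uniformly bounded on $\{y_1<y_2\}$ and tends to $1$ pointwise. The density of $\operatorname{tr}\mathcal Q$ is therefore asymptotic to $A_1/s^2$, that is
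$$
\tau^2\mathscr P(\tau)\longrightarrow A_1/N. \tag{26}
$$

It remains to find $A_1$. We may choose the lead $K_0=E$, for which $g_0=1$. We compute in two ways the mean of $\operatorname{tr}\mathcal Q_{\rm d}^{(n)}=2\sum_{i\le N}1/\lambda_i(\Lambda_n)$, for the wire of length $n$.

### 4.2. Friedel sum rule at fixed energy

We first show that $\rho=\mathcal N'(E)$ exists and that
$$
\mathbb E\operatorname{tr}\mathcal Q_{\rm d}^{(n)}=2\pi\rho\,n+O(1). \tag{27}
$$
The version averaged over energy is classical. We need it at the given $E$.

Let $E'$ vary near $E$, keeping $q=\pi/2$ in the definition of $\mathcal S(L)$. The term $B$ in (7) is then absent. So the eigenphases of $\mathcal S(L_n)$ increase with $E'$, and their sum $\theta_n$ has derivative $\operatorname{tr}\mathcal Q_{\rm d}^{(n)}$. An eigenphase crosses $\pi$ exactly at the eigenvalues of the wire with $\psi_0=\psi_{n+1}=0$. Hence the increments of $\theta_n/2\pi$ count these eigenvalues, up to an error at most $N$.

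We have $\mathcal S(J^{-1}L)=-\mathcal S(L)$, and the Hermitian matrices $Z$ form a contractible set. The change of total phase under $L\mapsto T(Z)^{-1}L$ therefore has a smooth real determination $\vartheta(Z,L)$. Let $\mathcal P_{E'}$ be the Markov operator of this random map, and put $\bar\vartheta_{E'}(L)=\mathbb E\,\vartheta(E'-K-V_1,L)$. Then
$$
\mathbb E\,\theta_n(E')=\mathrm{const}+\sum_{l<n}a_l(E'),\qquad a_l(E')=\big(\mathcal P_{E'}^l\bar\vartheta_{E'}\big)(L_0).
$$

Changing the energy amounts to translating $w$. By (H2),
$$
\|(\mathcal P_{E'}-\mathcal P_{E''})\varphi\|_\infty\le C|E'-E''|\operatorname{osc}\varphi .
$$
By Lemma 1, $\mathcal P_E^m$ strictly contracts the oscillation. Hence $\operatorname{osc}\mathcal P_{E'}^l\varphi\le Ce^{-cl}\operatorname{osc}\varphi$, uniformly for $E'$ near $E$. Telescoping the difference of two products shows that
$$
a_{l+1}-a_l=\big((\mathcal P_{E'}-1)\mathcal P_{E'}^l\bar\vartheta_{E'}\big)(L_0)
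$$
has both its size and its Lipschitz constant in $E'$ bounded by $C(l+1)e^{-cl}$.

Thus $a_l$ has a limit $a_\infty$, and $\mathbb E\theta_n-na_\infty$ is bounded and Lipschitz, uniformly in $n$. The eigenvalue count gives $a_\infty=2\pi\mathcal N+\mathrm{const}$. For every $n$, all limit points of the difference quotients of $2\pi\mathcal N$ at $E$ are therefore within $C/n$ of $n^{-1}\mathbb E\theta_n'(E)$. This proves the differentiability and (27). Qed.

### 4.3. Amplitude of the tail

Take $j=N-1$, and let $P_n(\varepsilon)$ be the density of $\lambda_N(\Lambda_n)$. By (11) and the uniform bound on $f_n$,
$$
\begin{aligned}
P_n(\varepsilon)&=C_0\int dW\,de\int_{\Lambda|_W>\varepsilon}f_n(\Lambda+\varepsilon ee^*)\det(\Lambda|_W-\varepsilon)^\beta\,d\Lambda\\
&=C_0\int dW\,de\ p_{N-1}(W)\,u_{f_n}(W,\varepsilon ee^*)+O(\varepsilon),
\end{aligned} \tag{28}
$$
where $de$ is a probability and $C_0$ depends only on $N$ and $\beta$. The same formula for the semi-infinite wire gives $A_1=2C_0c_{N-1}$.

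Let $\varepsilon=e^{-sn}$ with $s>0$, and let $\delta\le\delta_0$. Put $\sigma'=\min(\sigma,\lfloor n/m\rfloor-1)$. Equations (20) and (21) give
$$
u_{f_n}(x)=\mathbb E_W\,u_{f_{n-m\sigma'}}(x_{\sigma'})+O(\delta^{\alpha/2}).
$$
By Lemma 3, $m\sigma/n\to s/(2\gamma_N)$ in probability, uniformly in $(W,e)$. There are two cases.

- If $s>2\gamma_N$, then $\sigma'<\sigma$ with probability tending to one. In that event $n-m\sigma'<2m$ and $\|X_{\sigma'}\|<\delta_0$, so the integrand vanishes.
- If $s<2\gamma_N$, then $\sigma'=\sigma$ with probability tending to one, and $n-m\sigma'\to\infty$ in probability. By Theorem 3, $u_{f_i}\to u_f$ uniformly on $\Sigma_\delta$, where $|u_f-c_{N-1}|\le\omega(b\delta)$.

Letting $\delta\to0$ and using (28), we obtain
$$
\lim_{n\to\infty}P_n(e^{-sn})=\begin{cases}A_1/2,&0<s<2\gamma_N,\\ 0,&s>2\gamma_N.\end{cases} \tag{29}
$$

The densities $P_n$ are uniformly bounded and supported in $[e^{-Cn},R]$. The other inverse eigenvalues have bounded means, since $1/\lambda_{N-1}$ is $\mu_N$-integrable on bounded sets. Dominated convergence gives
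$$
\frac1n\,\mathbb E\operatorname{tr}\mathcal Q_{\rm d}^{(n)}=2\int_0^CP_n(e^{-sn})\,ds+O(1/n)\longrightarrow2\gamma_NA_1 .
$$
Comparison with (27) yields $A_1=\pi\rho/\gamma_N$. Together with (26), this proves Theorem 2. Qed.

### 4.4. Comparison with solvable models

The following models lie outside (H1)–(H3) and serve only as checks.

For one channel at weak disorder, $\rho=1/(\pi v)$, where $v$ is the group velocity. Then (5) gives $\xi/(v\tau^2)$, which is the tail found in [3].

For matrix white noise, the zero-absorption density of [7] is, in our variables, $\mu_N$ times the exponential of a cubic polynomial in the entries of $\Lambda$. It is continuous on the closed cone and positive at its vertex, like the function $f$ of Theorem 3.

In the ensemble (1), the smallest rate is exponential with parameter $\beta N/2$. The argument for (26) then gives $\tau^2\mathscr P(\tau)\to\beta/2$ for every $N$. For $\beta=2$, the large-$N$ formula conjectured in [2] has the amplitude $\sqrt{27/(8\pi)}\simeq1.04$. It has the right exponent, but it cannot be asymptotically exact uniformly in the tail.

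## 5. Conclusion

Under (H1)–(H3), we have obtained the following properties of the Anderson model at any disorder strength and any fixed number of channels.

- *Level repulsion.—* Given $\tau_k>t$, the vector $(t/\tau_1,\dots,t/\tau_k)$ converges in law as $t\to\infty$. The limit has density proportional to $\prod_{i<j}(y_j-y_i)^\beta$ on $0<y_1<\dots<y_k<1$.
- *Hierarchy of tails.—* For $p>0$, the moment $\mathbb E|\tau_k|^p$ is finite exactly when $p<d_k$. Only $\tau_1$ has infinite mean.
- *Wigner time delay.—* Its tail depends on the wire only through $\rho/N$ and the smallest Lyapunov exponent. This confirms the role given to the least localised channel in [2].

| Class | $d_1$ | $d_2$ | $d_3$ | $d_k$ |
|---|---|---|---|---|
| $\beta=1$ | 1 | 3 | 6 | $k(k+1)/2$ |
| $\beta=2$ | 1 | 4 | 9 | $k^2$ |
| $\beta=4$ | 1 | 6 | 15 | $k(2k-1)$ |

Several questions remain. We have not expressed $A_k$ through bulk quantities for $k\ge2$. Unbounded potentials are not covered. Neither are energies at which (H3) fails, where some $A_k$ may vanish. Finally, our estimates are not uniform in $N$.

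## Appendix. Smoothing by the transfer matrices

We prove Lemma 1. The algebraic step extends the computation of Goldsheid and Margulis [15] to the energy derivative. The analytic step follows the method of Ricci and Stein [18].

Introduce a formal variable $\epsilon$ with $\epsilon^2=0$. By (6), the transfer matrix at energy $E+\epsilon$ is $\hat T_n=T_n(1-\epsilon JD_n)$. It belongs to the unimodular Lie group $\hat G=G\ltimes\mathfrak g$, with Lie algebra $\hat{\mathfrak g}=\mathfrak g+\epsilon\mathfrak g$.

*A.1. The generated Lie algebra.—* Let $e_{ab}$ be the matrix units, and put
$$
\ell^+(B)=\begin{pmatrix}0&B\\0&0\end{pmatrix},\qquad\ell^-(B)=\begin{pmatrix}0&0\\B&0\end{pmatrix}.
$$
Then $\hat T_n^{-1}\,\partial\hat T_n/\partial v_{l,a}=\hat T_{l-1}^{-1}\ell^-(e_{aa})\hat T_{l-1}$. Let $\mathfrak h$ be the real span of these elements, over all $l$, all $a$ and all real potentials. It is invariant under conjugation by the group generated by the matrices $T(Z+\epsilon)$. This group contains the one-parameter groups of the spanning elements, so $\mathfrak h$ is a Lie algebra.

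Conjugation by $T(Z+\epsilon)$ sends $\ell^-(B)$ to $-\ell^+(B)$. Hence
$$
\mathcal A=\{B:\ell^-(B)\in\mathfrak h\}=\{B:\ell^+(B)\in\mathfrak h\}.
$$
This space contains the real diagonal matrices. Double commutators show that it is closed under $(B,B',B'')\mapsto BB'B''+B''B'B$.

Since $J=\ell^-(1)-\ell^+(1)\in\mathfrak h$, the element $J=e^{\pi J/2}$ normalises $\mathfrak h$. So does $T(Z+\epsilon)J^{-1}=\exp\ell^+(Z+\epsilon)$. Conjugating $[\ell^+(1),\ell^-(1)]$ by it, we find $E+\epsilon-K\in\mathcal A$. Taking diagonal entries gives $\epsilon e_{aa}\in\mathcal A$. Thus $\epsilon1$ and $K$ belong to $\mathcal A$.

For $a\ne b$, let $\mathcal A_{ab}=\{y\in\mathbb F:ye_{ab}+\bar ye_{ba}\in\mathcal A\}$. This real subspace contains $K_{ab}$, and $\mathcal A_{ab}\mathcal A_{bc}\subset\mathcal A_{ac}$ for distinct indices. Choose a gauge in which $K$ is real along a spanning tree. Then every $\mathcal A_{ab}$ contains $1$. If $N\le2$, then $\mathbb F=\mathbb R$. If $N\ge3$, all the $\mathcal A_{ab}$ coincide and form a subalgebra containing the entries of $K$, which is $\mathbb F$ by (H1).

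So $\mathcal A$ contains all Hermitian matrices, and also their products with $\epsilon$. The off-diagonal blocks generate an ideal of the simple algebra $\mathfrak g$. We conclude that $\mathfrak h=\hat{\mathfrak g}$.

*A.2. Hölder density.—* Choose $n$ and a potential at which the differential $\hat T_n^{-1}d\hat T_n$ has the largest possible rank. Appending slices cannot enlarge its image. The image therefore contains $\hat T_n^{-1}\mathfrak h\hat T_n=\hat{\mathfrak g}$.

The matrix $\mathsf M(v)$ of this differential is polynomial in $v$, so $\mathsf D=\det(\mathsf M\mathsf M^{\mathsf T})$ is a non-zero polynomial. As $w$ is bounded with compact support, the Remez inequality gives $\mathbb P(\mathsf D\le\eta)\le C\eta^c$.

For a unit vector $\zeta\in\hat{\mathfrak g}$, the vector field $\mathsf M^{\mathsf T}(\mathsf M\mathsf M^{\mathsf T})^{-1}\zeta$ lifts the left-invariant field $\zeta$. It is a polynomial divided by $\mathsf D$. Multiply the law of $v$ by a smooth cut-off which vanishes for $\mathsf D\le\eta$ and equals one for $\mathsf D\ge2\eta$. Integration by parts and (H2) show that the $\zeta$-derivative of the image measure has total mass at most $C\eta^{-2}$.

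Right translation by $e^{s\zeta}$ thus changes the law of $\hat T_n$ by at most $C(|s|\eta^{-2}+\eta^c)$ in total variation. Optimising $\eta$ gives $C|s|^\alpha$ for some $\alpha\in(0,1)$.

Mollifying at dyadic scales and interpolating between $L^1$ and $L^\infty$, we deduce that this law has a density in some $L^p$ with $p>1$. By Young's inequality, some convolution power has a bounded density. One more convolution makes it $\alpha$-Hölder, and further slices preserve this property.

*A.3. Positivity.—* Take $n$ such that $T_n$ has a continuous density, and let $\mathcal U$ be the open set where it is positive. By (H3), the closure of $\mathcal U$ contains $T(E-v-K)^n$ for all real $v$ near $v_0$.

Write the eigenvalues of $E-v-K$ as $2\cos q_a$, with $0<q_a<\pi$. The matrix $T(E-v-K)$ has eigenvalues $e^{\pm iq_a}$. The form $iJ$ is definite, with opposite signs, on the two spectral subspaces corresponding to $\pm$. The $q_a$ increase strictly with $v$, so we can choose $v$ with $n(q_a+q_b)\notin2\pi\mathbb Z$ for all $a,b$. The two groups of eigenvalues of the $n$-th power are then disjoint.

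Every nearby $g\in G$ still has two complementary invariant subspaces on which $iJ$ is definite. It therefore generates a relatively compact group. Choose such a $g$ in $\mathcal U$. Then $g^{-l}\in\mathcal U$ for some $l\ge1$, so that $1\in\mathcal U^{l+1}$.

The density of $T_{n(l+1)}$ is thus positive on a neighbourhood of the identity. Since $G$ is connected, the powers of this neighbourhood increase to $G$. Taking for $m$ a large multiple of $n(l+1)$ completes the proof. Qed.
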